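\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Xb}{\mathbb{X}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Lower Bounds for Multipattern Risk Approximation\\
and a Characterization of Mini-Batch Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

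\begin{document}

\maketitle

\begin{abstract}
For risk-averse Markov Decision Processes, Ruszczy\'nski and Zhang proved a regret bound under two assumptions: the transition risk is a mini-batch measure, and it is a convex combination of a few coherent risk patterns. We show that on linear models the second assumption forces the first. A law invariant coherent measure turns all linear MDPs with $n$ features into multipattern MDPs with $\Oc(n^N)$ patterns if and only if it is a mini-batch measure with batch size $N$. More generally, for every such measure and every accuracy $\eps$, the optimal number of patterns is $\Theta(n^{N_\eps})$, where $N_\eps$ is the smallest batch from which the risk can be estimated coherently with bias at most $\eps$. We apply the result to two classes of measures. For the Average Value at Risk at level $\alpha\le1/2$, the exponent is of order $1/(\alpha\eps^2)$. For a spectral measure that is not a mini-batch measure, the size of exact representations is unbounded already when $n=2$, and distortion functions of degree four produce arbitrarily large exponents.
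\end{abstract}

\section{Introduction}

Our setting is a Markov Decision Process (MDP) that runs for $H$ stages on a finite state space $\Xb$ with a finite action space $\Ab$. An action $a$ taken at a state $x$ at stage $h$ costs $r_h(x,a)\in[0,1]$, and the successor is drawn from a law $\Pb_h(x,a)$. At every stage, the future cost is evaluated by a coherent measure of risk. We write $[1:n]=\{1,\dots,n\}$, $\Sb_n$ for the unit simplex in $\Rb^n$, and $\Pc(\Xb)$ for the set of laws on $\Xb$.

Ruszczy\'nski and Zhang \cite{RZ} proposed a $Q$-learning method for such problems, with regret $\widetilde{\Oc}\big(d^{3/2}HN^{H-1}\sqrt K\big)$ over $K$ episodes. Two assumptions support this result. First, the risk measure is a \emph{mini-batch measure}, that is, the expected risk of an empirical law of $N$ independent observations. This makes unbiased estimation possible. Second, the MDP is \emph{multipattern}: at each state--action pair, the transition risk is a convex combination of $d$ fixed coherent measures, called patterns. This makes generalization possible, and with linear patterns it describes a linear MDP. The second notion is defined for any coherent measure, but the only general bound on $d$ in \cite{RZ} is the number of state--action pairs. Three questions therefore decide how far the theory can be extended. For which measures of risk does a linear MDP remain multipattern? How many patterns does it then need? And at what price can other measures, such as the Average Value at Risk, be included approximately? We show that the mini-batch construction answers all three: up to a constant factor, no choice of features and patterns improves on it.

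Markov risk measures were introduced in \cite{Rusz2010}. Mini-batch measures are due to \cite{DR} and were used in control and learning by \cite{RY,RZ,PR}. Estimators of risk that are themselves coherent are studied in \cite{ACJP}, and the bias of the plug-in estimator is bounded in \cite{LCDS}. Regret bounds are available for risk-neutral linear MDPs \cite{Jin}, for tabular models with nested risk \cite{Du,Xu}, and for linear mixture models with the nested Average Value at Risk \cite{Chen}. By duality, a multipattern model is a robust MDP with a factor matrix uncertainty set in the sense of \cite{GG}. Our results thus also count the factors needed to reproduce the ambiguity set of a given risk measure.

The closest earlier results come from complexity theory. Sherstov \cite{Sherstov} bounds the approximate rank of certain matrices by degrees of approximating polynomials. Rank cannot answer our questions, as Sections \ref{s:avar} and \ref{s:spectral} show, because it ignores the coherence of the patterns. The number of patterns is more akin to the nonnegative rank, which measures the size of linear programs \cite{Yannakakis}. In that setting, Chan, Lee, Raghavendra, and Steurer \cite{CLRS} proved that linear programs of size $n^{k/2}$ approximate constraint satisfaction problems no better than $k$ rounds of the Sherali--Adams hierarchy; see \cite{KMR} for large $k$. Our main theorem has the same form, with mini-batch measures in the role of the hierarchy. In those works the exponent is determined up to a constant factor, whereas we determine it exactly, at every accuracy. We borrow one tool: the decomposition of a set family into spread parts, which is the spread approximation of Kupavskii and Zakharov \cite{KZ} and a relative of the density-restoring partition of \cite{GPW}. The new step uses the dual representation of the patterns to turn this decomposition into a coherent estimator.

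Our aim is to find the optimal number of patterns for every law invariant coherent measure. Section \ref{s:risk} recalls mini-batch measures and defines the smallest bias of coherent estimation. Section \ref{s:multipattern} defines exact and approximate multipattern representations. In Section \ref{s:main} we construct a representation from a mini-batch, explain why it is optimal, and state the main theorem, together with a version for individual models. Section \ref{s:avar} treats the Average Value at Risk and the mean--semideviation, and Section \ref{s:spectral} classifies the spectral measures. The proofs are collected in the Appendix.

\section{Transition risk and its coherent estimation}
\label{s:risk}

\subsection{Law invariant transition risk mappings}

A function $f:\Rb^k\to\Rb$ is \emph{coherent} \cite{ADEH} if it is convex, nondecreasing, and positively homogeneous, and if $f(v+b\1)=f(v)+b$ for all $b\in\Rb$. Such a function is subadditive and $1$-Lipschitz in $\|\cdot\|_\infty$. At every point $v$ it has a subgradient $q$, and
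\begin{equation}
\label{dual}
q\in\Sb_k,\qquad f(v)-f(u)\le q^\top(v-u)\quad\text{for all } u\in\Rb^k.
\end{equation}

Let $\varrho$ be a real function on the finitely supported laws on $\Rb$. It defines the transition risk mapping
\[
\sigma(P,V)=\varrho\big(P\circ V^{-1}\big),\qquad P\in\Pc(\Xb),\quad V\in\Rb^{\Xb}.
\]
We call $\varrho$ a \emph{law invariant coherent measure} if $\sigma(P,\cdot)$ is coherent for every finite $\Xb$ and every $P$. This is assumed throughout. The optimal $Q$-factors and value functions are related by
\[
Q_h^\star(x,a)=r_h(x,a)+\sigma\big(\Pb_h(x,a),V_{h+1}^\star\big),\qquad V_h^\star(x)=\min_{a\in\Ab}Q_h^\star(x,a).
\]
By translation and scaling, $\varrho$ is determined by its values on the set $\Lc$ of finitely supported laws on $[0,1]$. The symbol $\Eb_\nu$ denotes the expectation with respect to independent variables $Z_1,Z_2,\dots$ with the law $\nu$.

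\subsection{Mini-batch measures}

We say that $\varrho$ is a \emph{mini-batch measure with batch size $N\ge1$} if
\begin{equation}
\label{mini-batch}
\varrho(\nu)=\Eb_\nu\big[\varPsi(Z_1,\dots,Z_N)\big],\qquad\nu\in\Lc,
\end{equation}
for a symmetric coherent aggregator $\varPsi:\Rb^N\to\Rb$. In \cite{RZ}, $\varPsi(v)$ is the value of a base measure at the empirical law of $v$. The two definitions agree. Indeed, a symmetric coherent $\varPsi$ is the maximum of a family of sums $\sum_kq_kv_{[k]}$, where $v_{[1]}\ge\dots\ge v_{[N]}$ are the ordered entries of $v$ and $q\in\Sb_N$ is nonincreasing (cf.\ \cite{ACJP}). Each sum is the value of a spectral measure at the empirical law, and the maximum of these measures can serve as the base.

A measure with batch size $N$ also has batch size $N+1$, as we see by averaging over sub-batches. For an arbitrary $\varrho$, we denote its mini-batch version by
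\[
\varrho^{(m)}(\nu)=\Eb_\nu\Big[\varrho\Big(\frac1m\sum_{i=1}^m\delta_{Z_i}\Big)\Big].
\]

\subsection{The bias of coherent estimation}

A pattern is a function of the whole vector $V$, and it may use the largest value of $V$ even if this value is never sampled. To obtain exact results, we give the estimators the same information. For $N\ge0$, let $\Gc_N$ be the set of all coherent functions $\varPhi:\Rb^{N+1}\to\Rb$, whose last argument stands for an upper bound on the observations. We define
\begin{equation}
\label{eN}
e_N=\min_{\varPhi\in\Gc_N}\ \sup_{\nu\in\Lc}\ \Big|\varrho(\nu)-\Eb_\nu\big[\varPhi(Z_{1:N},1)\big]\Big|,
\qquad
N_\eps=\min\{N: e_N\le\eps\},
\end{equation}
with $N_\eps=\infty$ if no such $N$ exists. By the Arzel\`a--Ascoli theorem, $\Gc_N$ is compact under locally uniform convergence. The supremum in \eqref{eN} is lower semicontinuous in $\varPhi$, and so the minimum is attained. We may always symmetrize $\varPhi$ in its first $N$ arguments. Clearly, $1=e_0\ge e_1\ge\cdots$.

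The additional argument has a small effect. Lemma \ref{l:ceiling} shows that the uniform distance on $\Lc$ from $\varrho$ to the mini-batch measures with batch size $N$ lies between $e_N$ and $2e_N$. In particular, \emph{$N_0$ is the smallest batch size with which $\varrho$ is a mini-batch measure}.

\section{Multipattern representations of linear models}
\label{s:multipattern}

The multipattern property concerns each stage separately. We fix a stage and regard its kernel as a finite family of laws $\Kc=\{\Pb_h(x,a):(x,a)\in\Xb\times\Ab\}$. The family is \emph{linear with $n$ features} if there exist $\mu_1,\dots,\mu_n\in\Pc(\Xb)$ such that
\begin{equation}
\label{linear}
P=\sum_{i=1}^n\psi_i(P)\,\mu_i,\qquad\psi(P)\in\Sb_n,\quad P\in\Kc.
\end{equation}
These are the kernels of the linear MDPs in \cite{RZ}. Every family of laws on $n$ states is of this form.

\begin{definition}
\label{d:representation}
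{\rm An \emph{$\eps$-representation of $\Kc$ with $d$ patterns} consists of a feature map $\varphi:\Kc\to\Sb_d$ and coherent functions $\rho_1,\dots,\rho_d:\Rb^{\Xb}\to\Rb$ such that
\begin{equation}
\label{representation}
\Big|\sigma(P,V)-\sum_{j=1}^d\varphi_j(P)\,\rho_j(V)\Big|\le\eps\qquad\text{for all }P\in\Kc,\ V\in[0,1]^{\Xb}.
\end{equation}
We denote by $D_\eps(n)$ the smallest $d$ such that every linear family with $n$ features, on every finite state space, has an $\eps$-representation with $d$ patterns. If there is no such $d$, then $D_\eps(n)=\infty$.}
\end{definition}

For $\eps=0$, relation \eqref{representation} extends to all $V\in\Rb^{\Xb}$ and becomes the condition on the transition risk in \cite[Def.~1]{RZ}. That definition also requires the costs to be linear in the features. Our lower bounds do not need this requirement, and our construction respects it. The features and the patterns may be designed with complete knowledge of $\Kc$, and $\varphi$ may depend on $\psi$ in an arbitrary way.

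\section{The number of patterns}
\label{s:main}

\subsection{The mini-batch representation}
\label{s:construction}

The upper bound is a multinomial expansion. Suppose \eqref{linear} holds, $N\ge1$, and $\varPhi$ is a minimizer in \eqref{eN} that is symmetric in its first $N$ arguments. For every vector $k=(k_1,\dots,k_n)$ of nonnegative integers with sum $N$, we set
\begin{equation}
\label{construction}
\varphi_k(P)=\frac{N!}{k_1!\cdots k_n!}\prod_{i=1}^n\psi_i(P)^{k_i},\qquad
\rho_k(V)=\Eb\Big[\varPhi\Big(V(Y^1),\dots,V(Y^N),\max_{y\in\Xb}V(y)\Big)\Big],
\end{equation}
where $Y^1,\dots,Y^N$ are independent and $k_i$ of them are drawn from $\mu_i$. The features lie in the simplex, and the patterns are coherent. The sum $\sum_k\varphi_k(P)\rho_k(V)$ is the expectation in \eqref{construction} with all $Y^j$ drawn from $P$. If $V\in[0,1]^{\Xb}$, we apply \eqref{eN} to the law of $V+1-\max_yV(y)$ and find that this sum is within $e_N$ of $\sigma(P,V)$. Hence
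\begin{equation}
\label{upper}
D_\eps(n)\le\binom{n+N-1}{N}\le n^N\qquad\text{whenever } e_N\le\eps.
\end{equation}
Since $\psi_i=\sum_k\varphi_kk_i/N$, costs that are linear in $\psi$ remain linear in $\varphi$.

\subsection{The lower bound mechanism}

We first describe informally why \eqref{construction} cannot be improved. A representation can be read as a way of communicating. One party knows $P$ and sends a random index $j$ with the law $\varphi(P)$. The other party knows $V$ and reports $\rho_j(V)$. In \eqref{construction}, the message names $N$ independent draws from the mixture.

Suppose $P$ is uniform on a random set of $m$ out of $n$ states, with $m$ fixed and $n$ large. If there are only $o(n^{N+1})$ messages, a message can identify at most $N$ states of this set, and each of the remaining states is still spread over many locations. By \eqref{dual}, the total sensitivity of a pattern to the entries of $V$ equals one. A pattern therefore cannot respond appreciably to values whose locations it does not know. If we place independent observations on the support of $P$, and the value $1$ elsewhere, the pattern acts as a coherent function of $N$ observations and of the constant $1$. On average over the messages, the representation is then one of the estimators in \eqref{eN}.

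Making this argument precise, we arrive at our main result.

\begin{theorem}
\label{t:main}
Let $\varrho$ be a law invariant coherent measure, and let $\eps\in[0,1)$. If $N_\eps<\infty$, then a constant $c>0$, depending only on $\varrho$ and $\eps$, exists such that
\[
c\,n^{N_\eps}\le D_\eps(n)\le\binom{n+N_\eps-1}{N_\eps}\qquad\text{for all } n\ge1.
\]
If $N_\eps=\infty$, then $D_\eps(n)$ grows faster than every power of $n$. In particular, for every $N\ge1$, we have $D_0(n)=\Oc(n^N)$ if and only if $\varrho$ is a mini-batch measure with batch size $N$.
\end{theorem}

Appendix \ref{a:main} contains the proof. The lower bounds hold already for families of laws on $n$ states. We add three remarks.

First, the two assumptions of \cite{RZ} were introduced for different purposes, but they select the same measures. A better statistical technique might remove the need for an unbiased estimator. It would not enlarge the class of measures under which all linear MDPs are multipattern with polynomially many patterns. No regularity of $\varrho$ is needed for this conclusion.

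Second, the exponent is an integer at every accuracy. If the budget of patterns is at least $n^N$ and at most $o(n^{N+1})$, then the best worst-case error tends to $e_N$ as $n\to\infty$. Increasing the budget within this range gains nothing in the limit.

Third, if $\varrho$ has the smallest batch size $N\ge2$, then on linear models the regret bound of \cite{RZ} takes the form $\widetilde{\Oc}\big(n^{3N/2}HN^{H-1}\sqrt K\big)$, and no other choice of features lowers the exponent of $n$ in that bound. This is a statement about the multipattern approach, and not about the minimax regret. It does not restrict methods that optimize over additional controls, nor models that need to be accurate only for special value functions.

\subsection{Bounds for individual models}

Theorem \ref{t:main} follows from an inequality that can be applied to a given kernel. For a finite family $\Kc\subset\Pc(\Xb)$, let
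\[
\varrho_{\Kc}(\nu)=\frac1{|\Kc|}\sum_{P\in\Kc}\Eb_\nu\big[\sigma(P,Z)\big],
\]
where $Z=(Z_y)_{y\in\Xb}$ has independent entries with the law $\nu$. If every $P\in\Kc$ is uniform on a set of $m$ states, then $\varrho_{\Kc}=\varrho^{(m)}$.

\begin{theorem}
\label{t:instance}
Let $N\ge0$ and $\gamma>0$. Suppose every set of $N+1$ states is contained in the supports of at most $\gamma|\Kc|$ laws of $\Kc$, and $\Kc$ has an $\eps$-representation with $d$ patterns. Then for every $\eta\in(0,1]$ there exists $\varPhi\in\Gc_N$ such that
\begin{equation}
\label{extraction}
\sup_{\nu\in\Lc}\Big|\varrho_{\Kc}(\nu)-\Eb_\nu\big[\varPhi(Z_{1:N},1)\big]\Big|\le\eps+\eta+\frac{d\,\gamma}{\eta^{N+1}}.
\end{equation}
Moreover, if $\Delta=(e_N-\eps)/3>0$, then there exists $m_0$, depending only on $\varrho$, $N$, and $\eps$, such that
\begin{equation}
\label{instance-bound}
d\ge\Delta^{N+2}/\gamma
\end{equation}
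whenever all laws in $\Kc$ are uniform on sets of the same size $m\ge m_0$.
\end{theorem}

If any two of the supports share at most $N$ states, we may take $\gamma=1/|\Kc|$. Then \eqref{instance-bound} says that the tabular representation, with one pattern per law, is optimal up to a constant factor. For an example, fix $m\ge\max\{m_0,N+1\}$ points in a field with $q\ge m$ elements, and take the uniform laws on the graphs, over these points, of all polynomials of degree at most $N$. The risk-neutral model needs at most $mq$ features. The risk-averse model needs a constant fraction of all $q^{N+1}$ patterns of the table.

\section{Application to the Average Value at Risk and the mean--semideviation}
\label{s:avar}

We now evaluate the exponent for two standard measures discussed in \cite{RZ}. The Average Value at Risk (AVaR) at level $\alpha$ is
\begin{equation}
\label{avar}
\varrho(\nu)=\int_0^1g\big(\nu((t,1])\big)\,\D t,\qquad g(p)=\min\{p/\alpha,1\},\qquad\nu\in\Lc,
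\end{equation}
and the mean--semideviation with weight $\kappa\in(0,1]$ is
\begin{equation}
\label{msd}
\varrho(\nu)=\Eb_\nu[Z_1]+\kappa\,\Eb_\nu\big[(Z_1-\Eb_\nu[Z_1])_+\big].
\end{equation}
Both have a kink as functions of the probabilities. We show that every coherent estimator smooths this kink over a width of order $N^{-1/2}$, so that the plug-in estimator has the optimal order of bias. Because \eqref{extraction} is explicit, the resulting bounds hold jointly in $n$ and $\eps$.

\begin{theorem}
\label{t:avar}
There is an absolute constant $c>0$ such that, for the measure \eqref{avar} with $\alpha\in(0,1/2]$, for all $\eps\in(0,c]$, and for all $n\ge1/(\alpha\eps^3)$,
\[
\frac{c}{\alpha\eps^2}\le N_\eps\le\frac{1}{2\alpha\eps^2}
\qquad\text{and}\qquad
\big(\alpha\eps^3n\big)^{c/(\alpha\eps^2)}\le D_\eps(n)\le n^{1/(2\alpha\eps^2)}.
\]
The lower bound on $D_\eps(n)$ holds for a family of laws on $n$ states. For the measure \eqref{msd}, the same statements are true with $\alpha$ replaced by $1$ and with $c$ depending on $\kappa$.
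\end{theorem}

We prove this theorem in Appendix \ref{a:avar}. For $n\ge\alpha^{-2}\eps^{-6}$ it determines $\ln D_\eps(n)$ up to a constant factor.

The exponent $\eps^{-2}$ is the price of coherence. By Jackson's theorem, the function $g$ in \eqref{avar} is within $\eps$ of a polynomial of degree $\Oc(1/(\alpha\eps))$. Substituting this polynomial, we approximate $\sigma(P,V)$ by a linear combination of $n^{\Oc(1/(\alpha\eps))}$ monomials in $\psi(P)$, whose coefficients need not be coherent in $V$. Hence no argument based on rank alone can prove Theorem \ref{t:avar}.

The accuracy needed in a dynamic problem depends on the horizon. Let $H=2T$. Suppose each odd stage has a single state, at which we choose a law $P_t$ from the family of Theorem \ref{t:avar} for $\eps=2/T$. The following even stage charges a cost $r_{2t}(y)\in[0,1]$ at the state reached, and there are no other costs. The value of a policy is $\sum_{t=1}^T\sigma(P_t,r_{2t})$, and its value in a multipattern model decomposes in the same way. Suppose this model evaluates all policies, under all costs, with error at most $1$. The stages can be varied independently, so the largest positive errors of the stages add up to at most $1$, and so do the magnitudes of the largest negative errors. Some stage therefore carries a $(2/T)$-representation. For the nested AVaR, with $H$ large and $n\ge H^6/\alpha^2$, that stage has $n^{\Omega(H^2/\alpha)}$ patterns.

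\section{Application to spectral measures}
\label{s:spectral}

A spectral measure \cite{Acerbi} is given, for laws on $[0,\infty)$, by
\begin{equation}
\label{spectral}
\varrho(\nu)=\int_0^\infty g\big(\nu((t,\infty))\big)\,\D t,
\end{equation}
where the distortion function $g:[0,1]\to[0,1]$ is continuous, concave, and nondecreasing, with $g(0)=0$ and $g(1)=1$. For these measures we can compute $N_0$, and we can replace superpolynomial growth by a much stronger conclusion.

Let $B_{k,L}(p)=\binom Lkp^k(1-p)^{L-k}$. By a theorem of Bernstein and Hausdorff (see \cite{PowersReznick}), every polynomial $f$ that is positive on $(0,1)$ is a nonnegative combination of $B_{0,L},\dots,B_{L,L}$ for some $L$. The smallest such $L$ is known as the Lorentz degree of $f$; we denote it by $\ell(f)$.

\begin{theorem}
\label{t:spectral}
Let $\varrho$ be a spectral measure other than the expected value.
\begin{itemize}
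\item[\rm(i)] If $g$ is a polynomial and $g''<0$ on $(0,1)$, then $N_0=2+\ell(-g'')$, and thus $D_0(n)=\Theta\big(n^{2+\ell(-g'')}\big)$.
\item[\rm(ii)] In all other cases, $D_0(2)=\infty$.
\item[\rm(iii)] If $g$ is a polynomial and $g''$ has a zero in $(0,1)$, then for every $n\ge5$ there is a family of laws on $n$ states whose exact representations have at least $(3/2)^{n-4}$ patterns.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{a:spectral}. Thus, for a spectral measure that is not a mini-batch measure, even mixtures of two fixed laws cannot be represented exactly with a number of patterns independent of the size of the model.

As an example, consider the distortion functions
\begin{equation}
\label{quartic}
g_\delta(p)=p+\frac{1-(2p-1)^4}{32}+\frac{3\delta}{4}\,p(1-p),\qquad\delta\in[0,1).
\end{equation}
They are admissible, because $-g_\delta''(p)=\frac32\big[(2p-1)^2+\delta\big]\ge0$ and $g_\delta'(1)=\frac34(1-\delta)>0$. For $L\ge2$, the first two moments of the binomial law give
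\[
(2p-1)^2+\delta=\sum_{k=0}^L\bigg[\frac{(2k-L)^2-L}{L(L-1)}+\delta\bigg]B_{k,L}(p).
\]
The smallest coefficient is $\delta-1/L$ for odd $L$ and $\delta-1/(L-1)$ for even $L$. Hence, for $\delta>0$, the Lorentz degree is the smallest odd integer not less than $1/\delta$. For every odd $N\ge5$, the choice $\delta=1/(N-2)$ yields $D_0(n)=\Theta(n^N)$. At $\delta=0$, parts (ii) and (iii) apply.

On the other hand, all functions \eqref{quartic} have degree four. The corresponding measures have unbiased estimators based on four observations, and their transition risk is exactly linear in the $\binom{n+3}{4}$ features \eqref{construction} with $N=4$. This example shows where the framework of \cite{RZ} has room for improvement. To go beyond mini-batch measures, one has to give up the requirement that the risk be a convex combination of coherent patterns, and doing so can reduce an exponential number of features to $\Oc(n^4)$.

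\appendix

\section{Analysis of the number of patterns}
\label{a:main}

We need three auxiliary results. The first compares the estimators in \eqref{eN} with ordinary mini-batch measures.

\begin{lemma}
\label{l:ceiling}
Let $N\ge1$. Every mini-batch measure with batch size $N$ is at uniform distance at least $e_N$ from $\varrho$ on $\Lc$, and some such measure is at distance at most $2e_N$.
\end{lemma}
\begin{proof}
An aggregator in \eqref{mini-batch} is an element of $\Gc_N$ that ignores its last argument. This gives the first assertion. Let $\varPhi$ be a symmetrized minimizer in \eqref{eN}. The choice $\nu=\delta_0$ shows that $\varPhi(0,\dots,0,1)\le e_N$. The function $\varPsi(v)=\varPhi(v,\max_iv_i)$ is symmetric and coherent. For $v\in[0,1]^N$, monotonicity and subadditivity yield
\[
0\le\varPhi(v,1)-\varPsi(v)\le\varPhi\big(0,\dots,0,1-\max_iv_i\big)\le e_N.
\]
Taking expectations, we obtain the second assertion.
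\end{proof}

The second result holds without any continuity assumption on $\varrho$.

\begin{lemma}
\label{l:consistency}
For every $\nu\in\Lc$, we have $\varrho^{(m)}(\nu)\to\varrho(\nu)$ as $m\to\infty$.
\end{lemma}
\begin{proof}
Suppose $\nu,\nu'\in\Lc$ satisfy $\nu'\ge(1-1/k)\nu$ as measures, with an integer $k\ge2$. On a finite probability space, take independent variables $Z$, $Z'$, and $U$, where $Z$ has the law $\nu$, $Z'$ has the law $k\nu'-(k-1)\nu$, and $U$ is uniform on $[1:k]$. Put $W_i=Z'$ if $U=i$, and $W_i=Z$ otherwise. Each $W_i$ has the law $\nu'$, and $\sum_iW_i\ge(k-1)Z$. By coherence,
\[
\varrho(\nu')\ge(1-1/k)\,\varrho(\nu).
\]
Let $\nu_m$ be the empirical law of $m$ observations from $\nu$. Almost surely, for every $k$ and all sufficiently large $m$, both $\nu_m\ge(1-1/k)\nu$ and $\nu\ge(1-1/k)\nu_m$. Hence $\varrho(\nu_m)\to\varrho(\nu)$ almost surely. As $0\le\varrho\le1$ on $\Lc$, the expectations converge as well.
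\end{proof}

The third result is a weighted form of the spread approximation procedure of \cite{KZ}. For $\Rc\subset\Kc$ and $S\subset\Xb$, we write $\Rc[S]=\{P\in\Rc:S\subset\supp P\}$. For weights $w:\Kc\to[0,\infty)$, we write $w(\Rc)=\sum_{P\in\Rc}w(P)$.

\begin{lemma}
\label{l:spread}
Let $\gamma>0$ and $\eta\in(0,1]$, and suppose $w(\Kc[S])\le\gamma$ whenever $|S|=N+1$. Then $\Kc$ can be partitioned into cells and a remainder, with the following properties. The remainder has weight at most $\gamma\eta^{-N-1}$. Each cell $\Cc$ has a core $S\subset\Xb$ such that $|S|\le N$, $\Cc=\Cc[S]$, and
\begin{equation}
\label{spread}
w\big(\Cc[\{y\}]\big)\le\eta\,w(\Cc)\qquad\text{for all }y\notin S.
\end{equation}
\end{lemma}
\begin{proof}
Put $\theta=\gamma\eta^{-N-1}$ and start with $\Rc=\Kc$. Call a set $S$ \emph{heavy} if $w(\Rc[S])>\theta\eta^{|S|}$. No set of $N+1$ states is heavy, because $\theta\eta^{N+1}=\gamma$. If $w(\Rc)\le\theta$, we stop and declare $\Rc$ the remainder. Otherwise the empty set is heavy, and we choose a largest set $S$ among the heavy sets with at most $N$ elements. For $y\notin S$, the set $S\cup\{y\}$ is not heavy. Therefore the cell $\Cc=\Rc[S]$ satisfies
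\[
w\big(\Cc[\{y\}]\big)=w\big(\Rc[S\cup\{y\}]\big)\le\theta\eta^{|S|+1}<\eta\,w(\Cc).
\]
We remove $\Cc$ from $\Rc$ and repeat. Every cell is nonempty, and so the procedure terminates.
\end{proof}

The coherence of the patterns enters in the next proof.

\begin{proof}[Proof of Theorem \ref{t:instance}]
Define $w_j(P)=\varphi_j(P)/|\Kc|$, so that $\sum_jw_j(\Kc)=1$. As $\varphi_j\le1$, each $w_j$ satisfies the assumption of Lemma \ref{l:spread}. We apply the lemma separately for each $j\in[1:d]$, and we assign the empty core to each remainder. This produces a list of triples $(j,\Cc,S)$, where $\Cc$ is a cell or the remainder for $w_j$, and $S$ is its core. The numbers $w_j(\Cc)$ add up to one over the list.

For $z\in[0,1]^{\Xb}$ and $A\subset\Xb$, let $z^A$ be the vector equal to $z$ on $A$ and to $1$ elsewhere. Fix $z$ and a triple $(j,\Cc,S)$ in which $\Cc$ is a cell. Let $q$ be a subgradient of $\rho_j$ at $z^S$; the same $q$ will serve for all $P\in\Cc$. For such $P$ we have $S\subset\supp P$, and thus $z^{\supp P}\le z^S$. By monotonicity and \eqref{dual},
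\[
0\le\rho_j(z^S)-\rho_j\big(z^{\supp P}\big)\le\sum_{y\in\supp P\setminus S}q_y.
\]
We multiply by $w_j(P)$, sum over $P\in\Cc$, and use \eqref{spread}:
\begin{equation}
\label{cell}
0\le w_j(\Cc)\rho_j(z^S)-\sum_{P\in\Cc}w_j(P)\rho_j\big(z^{\supp P}\big)
\le\sum_{y\notin S}q_y\,w_j\big(\Cc[\{y\}]\big)\le\eta\,w_j(\Cc).
\end{equation}
If $\Cc$ is a remainder, then $\rho_j(z^S)=1$, and the difference in \eqref{cell} lies between $0$ and $w_j(\Cc)\le\gamma\eta^{-N-1}$. There are $d$ remainders. Summing over the list, we get
\[
0\le\sum_{(j,\Cc,S)}w_j(\Cc)\rho_j(z^S)-\frac1{|\Kc|}\sum_{P\in\Kc}\sum_{j=1}^d\varphi_j(P)\rho_j\big(z^{\supp P}\big)\le\eta+\frac{d\,\gamma}{\eta^{N+1}}.
\]
By law invariance, $\sigma(P,z)=\sigma\big(P,z^{\supp P}\big)$. Applying \eqref{representation} to each $P$ with $V=z^{\supp P}$, we conclude that
\begin{equation}
\label{pointwise}
\bigg|\frac1{|\Kc|}\sum_{P\in\Kc}\sigma(P,z)-\sum_{(j,\Cc,S)}w_j(\Cc)\rho_j(z^S)\bigg|\le\eps+\eta+\frac{d\,\gamma}{\eta^{N+1}}\qquad\text{for all }z\in[0,1]^{\Xb}.
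\end{equation}

The list does not depend on $z$, and we use it to build the estimator. For a triple with $S=\{y_1,\dots,y_s\}$, $s\le N$, let $\varPhi_{j,S}(v_1,\dots,v_N,b)$ be the value of $\rho_j$ at the vector that equals $v_i$ at $y_i$, $i\in[1:s]$, and equals $b$ elsewhere. This function is coherent, and so is the convex combination
\[
\varPhi=\sum_{(j,\Cc,S)}w_j(\Cc)\,\varPhi_{j,S}.
\]
If $Z$ has independent entries with the law $\nu\in\Lc$, then $\Eb_\nu[\rho_j(Z^S)]=\Eb_\nu[\varPhi_{j,S}(Z_{1:N},1)]$. Taking the expectation in \eqref{pointwise} with $z=Z$, we obtain \eqref{extraction}.

Now let $\Delta=(e_N-\eps)/3>0$. We claim that there is $m_0$ such that
\begin{equation}
\label{m-large}
\sup_{\nu\in\Lc}\Big|\varrho^{(m)}(\nu)-\Eb_\nu\big[\varPhi(Z_{1:N},1)\big]\Big|>\eps+2\Delta\qquad\text{for all }m\ge m_0\text{ and all }\varPhi\in\Gc_N.
\end{equation}
Otherwise the inequality fails for infinitely many $m$, with some functions $\varPhi_m$. A subsequence of these functions converges locally uniformly to an element of $\Gc_N$. Passing to the limit for each fixed $\nu$, with the help of Lemma \ref{l:consistency}, we get $e_N\le\eps+2\Delta$, which is false. If all laws in $\Kc$ are uniform on sets of size $m\ge m_0$, then $\varrho_{\Kc}=\varrho^{(m)}$. Comparing \eqref{m-large} with \eqref{extraction} for $\eta=\Delta$, we find that $d\gamma\Delta^{-N-1}>\Delta$. This proves \eqref{instance-bound}.
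\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Since $\eps<1=e_0$, we have $N_\eps\ge1$, and the upper bound is \eqref{upper}.

Take any integer $N$ with $0\le N<N_\eps$. Then $\Delta=(e_N-\eps)/3>0$. Let $m=\max\{m_0,N+1\}$, with $m_0$ from Theorem \ref{t:instance}. For $n\ge m$, let $\Kc_{n,m}$ be the family of the uniform laws on all $m$-element subsets of $[1:n]$. It is linear with $n$ features. The fraction of its supports that contain $N+1$ given states is
\begin{equation}
\label{gamma}
\prod_{i=0}^N\frac{m-i}{n-i}\le\Big(\frac mn\Big)^{N+1}.
\end{equation}
Therefore \eqref{instance-bound} gives
\[
D_\eps(n)\ge\Delta^{N+2}m^{-N-1}\,n^{N+1}.
\]
For $n<m$ this inequality is trivial, because its right-hand side is less than one. If $N_\eps<\infty$, we set $N=N_\eps-1$. If $N_\eps=\infty$, we may take $N$ arbitrarily large. Consequently, $D_0(n)=\Oc(n^N)$ if and only if $e_N=0$. By Lemma \ref{l:ceiling}, this means that $\varrho$ is a mini-batch measure with batch size $N$.
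\end{proof}

\section{Analysis of the Average Value at Risk and the mean--semideviation}
\label{a:avar}

For $s\in(0,1]$ and $p\in(0,s)$, consider the law
\[
\nu_p=p\,\delta_1+(s-p)\,\delta_0+(1-s)\,\delta_{1/2}.
\]
The first lemma bounds the curvature of the mean of a coherent estimator along this segment.

\begin{lemma}
\label{l:curvature}
Let $N\ge1$, $\varPhi\in\Gc_N$, and $f(p)=\Eb_{\nu_p}[\varPhi(Z_{1:N},1)]$. Then
\[
|f''(p)|\le\frac1p\sqrt{2N\Big(\frac1p+\frac1{s-p}\Big)}.
\]
\end{lemma}
\begin{proof}
Symmetrizing $\varPhi$ in its first $N$ arguments does not change $f$. After this, $f'(p)=N\,\Eb_{\nu_p}[\varGamma(Z_{2:N})]$, where $\varGamma(v)=\varPhi(1,v,1)-\varPhi(0,v,1)$.

Suppose $k$ entries of $v$ equal $1$. We average a subgradient of $\varPhi$ at $(1,v,1)$ over the permutations of these $k$ coordinates and the first one. The result is a subgradient whose first entry is at most $1/(k+1)$. By \eqref{dual} and monotonicity, $0\le\varGamma(v)\le1/(k+1)$. Therefore
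\[
\Eb_{\nu_p}\big[\varGamma^2\big]\le\sum_{k=0}^{N-1}\frac{2B_{k,N-1}(p)}{(k+1)(k+2)}
=\frac{2}{N(N+1)p^2}\sum_{k=0}^{N-1}B_{k+2,N+1}(p)\le\frac{2}{N^2p^2}.
\]
Differentiating once more, we get $f''(p)=N\,\Eb_{\nu_p}[\varGamma\xi]$, where
\[
\xi=\sum_{i=2}^N\bigg(\frac{\1\{Z_i=1\}}{p}-\frac{\1\{Z_i=0\}}{s-p}\bigg),\qquad
\Eb_{\nu_p}\big[\xi^2\big]=(N-1)\Big(\frac1p+\frac1{s-p}\Big).
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

In the rest of this appendix, we set $\alpha=1$ when $\varrho$ is the mean--semideviation.

\begin{lemma}
\label{l:rates}
Let $a=1/80$ for the measure \eqref{avar} with $\alpha\le1/2$, and $a=\kappa^2/10240$ for the measure \eqref{msd}. Then, for all $m\ge1$ and $N\ge1/\alpha$,
\[
\sup_{\nu\in\Lc}\big|\varrho(\nu)-\varrho^{(m)}(\nu)\big|\le\frac1{2\sqrt{\alpha m}},\qquad e_N\ge\frac{a}{\sqrt{\alpha N}}.
\]
\end{lemma}
\begin{proof}
The order of the first estimate is known for AVaR \cite{LCDS}; we verify the constant. Let $m\hat p$ have the binomial law with parameters $m$ and $p$. By \eqref{avar}, it is enough to bound $g(p)-\Eb[g(\hat p)]$, which is nonnegative by concavity. For $p\le\alpha$,
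\[
g(p)-\Eb[g(\hat p)]\le\frac1\alpha\Eb\big[(p-\hat p)_+\big]=\frac1{2\alpha}\Eb|p-\hat p|\le\frac1{2\alpha}\sqrt{\frac pm}\le\frac1{2\sqrt{\alpha m}}.
\]
For $p\ge\alpha$, the difference equals $1-\Eb[g(\hat p)]$ and is nonincreasing in $p$. For the mean--semideviation, replacing the sample mean $\bar Z$ by the true mean inside the positive part makes the plug-in estimator unbiased. Hence the bias is at most $\kappa\,\Eb|\bar Z-\Eb\bar Z|\le1/(2\sqrt m)$.

For the second estimate, let $f$ correspond to a minimizer in \eqref{eN}, and let $F(p)=\varrho(\nu_p)$. If $|f''|\le M$ on $[p_0-t,p_0+t]\subset(0,s)$, then
\begin{equation}
\label{second-difference}
\big|F(p_0-t)-2F(p_0)+F(p_0+t)\big|\le4e_N+Mt^2.
\end{equation}

For AVaR we take $s=1$, $p_0=\alpha$, and $t=\frac1{10}\sqrt{\alpha/N}\le\alpha/10$. The left-hand side of \eqref{second-difference} equals $t/\alpha$. On $[\alpha/2,3\alpha/2]$ the function $p^3(1-p)$ is nondecreasing and at least $3\alpha^3/32$. By Lemma \ref{l:curvature}, we may take $M=5\sqrt{N/\alpha^3}$. Thus $4e_N\ge t/\alpha-Mt^2=1/(20\sqrt{\alpha N})$.

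For the mean--semideviation we take $s=1/2$, $p_0=1/4$, and $t=\kappa/(320\sqrt N)\le1/8$. Here
\[
F(p)=p+\tfrac14+\kappa\Big[p\big(\tfrac34-p\big)+\tfrac12\big(\tfrac14-p\big)_+\Big],
\]
and the left-hand side of \eqref{second-difference} equals $\kappa(t/2-2t^2)\ge\kappa t/4$. On $[1/8,3/8]$, Lemma \ref{l:curvature} allows $M=40\sqrt N$. Thus $4e_N\ge\kappa t/4-Mt^2=\kappa^2/(2560\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:avar}]
With $a$ from Lemma \ref{l:rates}, set
\[
m=\Big\lceil\frac1{4\alpha\eps^2}\Big\rceil,\qquad N=\Big\lfloor\frac{a^2}{16\alpha\eps^2}\Big\rfloor.
\]
There is $c\in(0,a^2/16]$, depending only on $a$, such that for all $\eps\le c$
\[
\frac1\alpha\le N<m\le\frac1{2\alpha\eps^2}\qquad\text{and}\qquad2^{N+1}\eps\ge1.
\]
By Lemma \ref{l:rates}, $\varrho^{(m)}$ is within $\eps$ of $\varrho$ on $\Lc$, and $e_N\ge4\eps$. Hence $N+1\le N_\eps\le m$. This gives the bounds on $N_\eps$ and, by \eqref{upper}, the upper bound on $D_\eps(n)$.

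As $n\ge1/(\alpha\eps^3)\ge m$, the family $\Kc_{n,m}$ is defined. Suppose it has an $\eps$-representation with $d$ patterns. We apply \eqref{extraction} with $\eta=\eps$ and with $\gamma=(m/n)^{N+1}$ from \eqref{gamma}. Replacing $\varrho^{(m)}$ by $\varrho$ costs at most $\eps$, and so
\[
4\eps\le e_N\le3\eps+d\Big(\frac m{\eps n}\Big)^{N+1}.
\]
Consequently,
\[
d\ge\eps\big(2\alpha\eps^3n\big)^{N+1}\ge\big(\alpha\eps^3n\big)^{N+1}\ge\big(\alpha\eps^3n\big)^{c/(\alpha\eps^2)}.\qedhere
\]
\end{proof}

\section{Analysis of spectral measures}
\label{a:spectral}

We first identify the spectral measures with a given batch size.

\begin{lemma}
\label{l:bernstein}
Let $N\ge2$. The measure \eqref{spectral} is a mini-batch measure with batch size $N$ if and only if $g$ is a polynomial and $-g''$ is a nonnegative combination of $B_{0,N-2},\dots,B_{N-2,N-2}$.
\end{lemma}
\begin{proof}
Either condition implies that $g$ is a polynomial of degree at most $N$; for the first one, evaluate \eqref{mini-batch} at Bernoulli laws. We may thus write $g=\sum_{k=0}^Na_kB_{k,N}$, with $a_0=0$ and $a_N=1$. Then
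\begin{equation}
\label{g2}
-g''=N(N-1)\sum_{k=0}^{N-2}\big(2a_{k+1}-a_k-a_{k+2}\big)B_{k,N-2}.
\end{equation}
Define $\varPsi_g(v)=\sum_{k=1}^N(a_k-a_{k-1})v_{[k]}$. For $v\ge0$ it equals $\int_0^\infty a_{\#\{i:\,v_i>t\}}\,\D t$, and therefore $\Eb_\nu[\varPsi_g(Z_{1:N})]=\varrho(\nu)$.

A symmetric unbiased estimator is unique \cite{Halmos}. Indeed, for laws on a fixed finite set, its expectation is a homogeneous polynomial in the probabilities, whose coefficients are fixed positive multiples of the values of the estimator. Hence $\varrho$ has batch size $N$ if and only if $\varPsi_g$ is coherent.

If it is, subadditivity applied to the indicators of $[1:k+1]$ and $[1:k]\cup\{k+2\}$ yields $a_k+a_{k+2}\le2a_{k+1}$. Thus the coefficients in \eqref{g2} are nonnegative. Conversely, if they are nonnegative, then the weights $a_k-a_{k-1}$ are nonincreasing. They add up to one, and the last of them is $g'(1)/N\ge0$. In this case $\varPsi_g$ is the maximum, over the permutations of $v$, of a weighted average, and it is coherent.
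\end{proof}

For part (ii) we use the following linear model with two features. The state space consists of two blocks of $L$ states each, $\mu_1$ and $\mu_2$ are the uniform laws on the blocks, and $P_\theta=\theta\mu_1+(1-\theta)\mu_2$. If a set $A$ contains the fractions $u$ and $v$ of the two blocks, then
\begin{equation}
\label{ridge}
\sigma(P_\theta,\1_A)=g\big(\theta u+(1-\theta)v\big).
\end{equation}
The next proof is the classical argument for the linear independence of ridge functions; see \cite{Pinkus}.

\begin{lemma}
\label{l:polynomial}
If $D_0(2)<\infty$, then $g$ is a polynomial.
\end{lemma}
\begin{proof}
Let $d=D_0(2)$, and fix distinct $\theta_0,\dots,\theta_d\in(0,1)$. For each $L$, the $d+1$ functions $\sigma(P_{\theta_i},\cdot)$ lie in the span of $d$ patterns. By \eqref{ridge}, there is a unit vector $c=c(L)$ with
\begin{equation}
\label{dependence}
\sum_{i=0}^dc_i\,g\big(\theta_iu+(1-\theta_i)v\big)=0
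\end{equation}
for all $u,v\in\{0,1/L,\dots,1\}$. As $g$ is continuous, any accumulation point $c$ of these vectors satisfies \eqref{dependence} on $[0,1]^2$. We may assume that $c_0\ne0$.

A shift of $(u,v)$ along $(1,1)$ shifts all arguments of $g$ by the same amount. Therefore the convolution $\tilde g$ of $g$ with a smooth probability density supported in $[-\tau,\tau]$ satisfies \eqref{dependence} on $(\tau,1-\tau)^2$. We differentiate this identity successively in the directions $(1-\theta_i,-\theta_i)$, $i\in[1:d]$. The $i$th derivative annihilates the $i$th term, and we are left with
\[
c_0\prod_{i=1}^d(\theta_0-\theta_i)\ \tilde g^{(d)}\big(\theta_0u+(1-\theta_0)v\big)=0.
\]
Hence $\tilde g$ is a polynomial of degree less than $d$ on $(\tau,1-\tau)$. Letting $\tau\to0$, we obtain the same for $g$.
\end{proof}

The remaining cases use the subadditivity of the patterns. The \emph{nonnegative rank} of a matrix is the smallest number of nonnegative matrices of rank one that add up to it. The matrices of a given size with nonnegative rank at most $d$ form a closed set, because each summand is bounded entrywise by the sum.

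\begin{lemma}
\label{l:defect}
Let $g$ be a polynomial, and suppose the laws $P_i$ have an exact representation with $d$ patterns. Let $B$ and $C$ be disjoint sets of states with $P_i(B)=P_i(C)=\zeta>0$ for all $i$, and let the sets $A_k$ be disjoint from $B\cup C$. Then the matrix
\[
M_{ik}=-\frac1{\zeta^2}\int_0^\zeta\!\!\int_0^\zeta g''\big(P_i(A_k)+s+t\big)\,\D s\,\D t
\]
has nonnegative rank at most $d$.
\end{lemma}
\begin{proof}
Let $V_k=\1_{A_k\cup B}$, $W_k=\1_{A_k\cup C}$, and $p=P_i(A_k)$. By \eqref{spectral},
\[
\sigma(P_i,V_k)+\sigma(P_i,W_k)-\sigma(P_i,V_k+W_k)=2g(p+\zeta)-g(p)-g(p+2\zeta)=\zeta^2M_{ik}.
\]
The left-hand side equals $\sum_{j=1}^d\varphi_j(P_i)\big[\rho_j(V_k)+\rho_j(W_k)-\rho_j(V_k+W_k)\big]$, and both factors in each term are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:spectral}]
(i) Only the expected value has batch size $1$. The assertion thus follows from Lemma \ref{l:bernstein} and Theorem \ref{t:main}.

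(ii) Suppose $d=D_0(2)<\infty$ and the assumption of (i) fails. By Lemma \ref{l:polynomial}, $g$ is a polynomial, and so $g''(p_0)=0$ for some $p_0\in(0,1)$. The polynomial $g''$ is nonpositive on $[0,1]$ and not identically zero. We choose $\tau>0$ such that $[p_0-\tau,p_0+\tau]\subset(0,1)$ and $g''$ has no other zero in this interval.

Fix $J>2^d$ distinct numbers $\theta_1,\dots,\theta_J\in(0,1)$, and put $u_k=p_0+\tau(1-\theta_k)$ and $v_k=p_0-\tau\theta_k$. In the model with two blocks, let $B$ and $C$ be disjoint sets, each containing one state of each block, so that $\zeta=1/L$. For large $L$, we can choose $A_k$ disjoint from $B\cup C$, with $\lfloor Lu_k\rfloor$ states in the first block and $\lfloor Lv_k\rfloor$ states in the second. As $L\to\infty$, we have $P_{\theta_i}(A_k)\to p_0+\tau(\theta_i-\theta_k)$. By Lemma \ref{l:defect} and closedness, the matrix
\[
M_{ik}=-g''\big(p_0+\tau(\theta_i-\theta_k)\big),\qquad i,k\in[1:J],
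\]
can be written as $M_{ik}=\sum_{j=1}^da_{ij}b_{jk}$ with $a,b\ge0$.

We finish with a standard counting argument (cf.\ \cite{BL}). The set $\{j:a_{ij}>0\}$ determines the positions of the zeros in row $i$. The only zero of this row is on the diagonal, so these sets are distinct for distinct rows. Hence $J\le2^d$, a contradiction.

(iii) We use the following result of Kaibel and Weltge \cite{KW}. If a nonnegative matrix, with rows and columns indexed by the sets $S,T\subset[1:k]$, is positive whenever $S\cap T=\emptyset$ and zero whenever $|S\cap T|=1$, then its nonnegative rank is at least $(3/2)^k$.

Let $k=n-4$, and let the states be $[1:k]$ and four further states $y_A,y_B,y_C,y_0$. Take $p_0$ and $\tau$ as in (ii), decreasing $\tau$ so that $p_0+k\tau<1$. For $S\subset[1:k]$ and small $\zeta>0$, let $P_S$ assign the mass $\tau$ to each state of $S$, the mass $p_0-\tau$ to $y_A$, the mass $\zeta$ to each of $y_B$ and $y_C$, and the rest to $y_0$. We apply Lemma \ref{l:defect} with $B=\{y_B\}$, $C=\{y_C\}$, and $A_T=T\cup\{y_A\}$. As $\zeta\to0$, its matrix converges to
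\[
M_{ST}=-g''\big(p_0+\tau(|S\cap T|-1)\big),
\]
which has nonnegative rank at least $(3/2)^k$. By closedness, the same bound holds for all sufficiently small $\zeta>0$. For such $\zeta$, every exact representation of the family $\{P_S\}$ has at least $(3/2)^{n-4}$ patterns.
\end{proof}

\end{document}
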